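# Sensitivity-Assisted Multistage Nonlinear Model Predictive Control: An Elementary Proof of Practical Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensitivity-assisted multistage nonlinear model predictive control (samNMPC) replaces most branches of a scenario tree by linear corrections of the nominal trajectory. Thombre, Yu, Jäschke and Biegler derived its input-to-state practical stability (ISpS) from the perturbation theory of nonlinear programs. We give a short proof that compares objective functions at the same inputs and uses no optimality conditions. We work under their assumptions: Lipschitz data, a compact input set, standard stabilizing costs, and a nominal solution that reaches the terminal region. We also make explicit three conventions: a nonnegative terminal cost, a positive nominal probability and bounded sensitivity steps. The closed loop is then ISpS, and the optimal cost is an ISpS-Lyapunov function on an invariant set containing any prescribed bounded set of admissible initial states. If the steps are of the order of the uncertainty range, so are the Lyapunov offsets, under any one of three conditions. The first of these consists of premises of the original argument. A scalar example shows that this scaling can fail without such a condition.

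**Keywords:** *Robust Nonlinear Model Predictive Control, Scenario Trees, Soft Constraints, Practical Stability*

## 1. Introduction

Multistage NMPC describes uncertainty by a scenario tree and lets future inputs depend on the branch taken [5]. Its stability for fully branched trees was studied in [6, 7]. Because such trees grow exponentially, branching is usually stopped after a robust horizon. Thombre, Yu, Jäschke and Biegler [12] reduce the problem further. Their samNMPC controller optimizes over the nominal scenario and a few critical ones, and estimates the cost of the others from precomputed sensitivity steps.

Their main result, Theorem 3 of [12], states that the optimal samNMPC cost is an ISpS-Lyapunov function and that the closed loop is ISpS. The argument establishes a constraint qualification, regularizes the problem to obtain a second-order condition, and invokes Kojima's theory [3] for Lipschitz dependence of the solution. It then treats ideal multistage NMPC and transfers the descent inequality to samNMPC. The later analysis of adaptive horizons in [9] also relies on constraint qualifications and second-order conditions.

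Here we do not track the optimal solution at all. Once states and slacks are eliminated, the cost is a finite composition of Lipschitz maps. The samNMPC objective is therefore uniformly close to an average of nominal costs, apart from any penalties it omits. One shift inequality for the nominal cost then gives both the stability theorem and the size of its offset. Ideal multistage NMPC becomes a special case.

The individual tools are classical. Shifting an input sequence and appending the terminal control is the standard argument surveyed in [8]. Deriving robustness from continuity of the cost, when there are no hard state constraints, follows [4, 10]. The closest form of our descent argument is [13, Theorem 1], which obtains practical stability from a feasible, nearly optimal sequence. Our sequences may miss the terminal region, and one way we control this error is by exact penalization, as in [2]. The passage from descent to a trajectory bound is standard [1, 11], and we include its proof.

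Sections 2 and 3 formulate the controllers. Section 4 proves the stability theorem under the assumptions of [12] and the conventions named in the abstract, and then estimates the offset under further conditions. Section 5 gives the scalar example, and Section 6 concludes.

## 2. Background development

### 2.1. Standard NMPC with soft constraints

The plant is

$$x_{k+1}=f(x_k,u_k,d_k),\qquad u_k\in\mathbb U,\quad d_k\in\mathbb D,$$

where $\mathbb D$ is bounded and contains the nominal parameter $d^0$. The state bounds and the terminal region are closed boxes $\mathbb X\supset\mathbb X_f$. We use the 1-norm for vectors and distances. The norm of a sequence is the largest norm of its entries.

An initial state $x$, an input sequence $v\in\mathbb U^N$ and a parameter sequence $d$ determine a trajectory $z_0=x$, $z_{l+1}=f(z_l,v_l,d_l)$. The least total slack that places a point in a relaxed box is its distance to that box. With stage cost $\varphi$, terminal cost $\phi$ and penalty weights $M_\varphi,M_\phi>0$, eliminating the slacks thus gives the cost $G$ defined by

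$$
\begin{aligned}
H(z,v,d)&=\phi(z_N,d_{N-1})+\sum_{l=0}^{N-1}\varphi(z_l,v_l,d_l),\\
\rho(x,v,d)&=\operatorname{dist}(z_N,\mathbb X_f),\\
P(x,v,d)&=M_\phi\,\rho(x,v,d)+M_\varphi\sum_{l=0}^{N-1}\operatorname{dist}(z_l,\mathbb X),\\
G(x,v,d)&=H(z,v,d)+P(x,v,d).
\end{aligned}
$$

We omit the argument $d$ when all its entries equal $d^0$. The nominal problem [12, (17)] has the value

$$V(x)=\min_{v\in\mathbb U^N}G(x,v).\tag{1}$$

### 2.2. Ideal multistage NMPC

Let $\mathbb M\subset\mathbb D$ be a finite set containing $d^0$. Its diameter $\Delta$ is the uncertainty range, written $|\Delta\mathbf d|$ in [12]. Each scenario $c\in\mathbb C$ has a probability $\omega_c$ and a parameter sequence $d^c$ with entries in $\mathbb M$. Scenario $0$ is nominal. The robust horizon may have any length.

Ideal multistage NMPC minimizes $\sum_c\omega_cG(x,v^c,d^c)$ subject to non-anticipativity: scenarios through a common tree node use the same input there. In particular, all scenarios share their first input, and assigning one sequence to every scenario is always admissible.

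## 3. Sensitivity-assisted multistage NMPC

At the state $x$, samNMPC selects a set $S\subset\mathbb C$ consisting of scenario $0$ and the critical scenarios. For each $c\notin S$ it computes sensitivity steps $\Delta z^c,\Delta v^c$, which stay fixed during the optimization. Both $S$ and the steps may depend on $x$, even discontinuously.

The decision variable is a non-anticipative family $\mathbf v=(v^c)_{c\in S}$ in $\mathbb U^N$. For notation we put $v^c=v^0$ when $c\notin S$. With $z^0$ the nominal trajectory under $v^0$, the objective is

$$
\Phi(x,\mathbf v)=\sum_{c\in S}\omega_cG(x,v^c,d^c)
+\sum_{c\notin S}\omega_c\Big[H(z^0+\Delta z^c,v^0+\Delta v^c,d^c)+\theta P(x,v^0)\Big].\tag{2}
$$

We write $J(x)=\min_{\mathbf v}\Phi(x,\mathbf v)$. The controller applies the common first input $u$ of a minimizer. The choice $S=\mathbb C$ gives ideal multistage NMPC.

The switch $\theta\in\{0,1\}$ covers two versions of the controller. The value $\theta=0$ gives the problem exactly as printed in [12, (19)]. The value $\theta=1$ also charges a penalty to the noncritical scenarios, as the stability proof does in [12, (50)]. We denote the penalty omitted from (2) by

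$$p(x,v)=(1-\theta)\Big(\sum_{c\notin S}\omega_c\Big)P(x,v)\ \ge 0.$$

## 4. Stability properties

### 4.1. Preliminaries

We use the usual comparison classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$, and write $x^+=f(x,u,d)$ for the closed-loop successor. A set is *robustly positive invariant* (RPI) if it contains $x^+$ whenever it contains $x$ and $d\in\mathbb D$.

**Definition 1.** *(ISpS)* The closed loop is ISpS in $\mathcal X$ if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and $c_d\ge0$ such that every trajectory starting in $\mathcal X$ satisfies

$$|x_k|\le\beta(|x_0|,k)+\gamma\big(\max_{i<k}|d_i-d^0|\big)+c_d,\qquad k\ge0.$$

An empty maximum is zero. In [12], $\gamma$ is evaluated at the current disturbance. Since $\mathbb D$ is bounded, the two forms are equivalent after enlarging $c_d$.

**Definition 2.** *(ISpS-Lyapunov function, [11, 12])* A function $W$ is an ISpS-Lyapunov function if there are an RPI set, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\sigma\in\mathcal K$, and offsets $c_0,c_1\ge0$ such that, on that set and for all $d\in\mathbb D$,

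$$\alpha_1(|x|)\le W(x)\le\alpha_2(|x|)+c_0,$$

$$W(x^+)-W(x)\le-\alpha_3(|x|)+\sigma(|d-d^0|)+c_1.$$

The next two assumptions are the parts of Assumptions 1 and 2 of [12] that we need. As in [12, (41)–(42)], the nominal terminal controller acts on $\mathbb X_f$.

**Assumption 1.**

- The maps $f,\varphi,\phi$ are Lipschitz in all arguments, with $f(0,0,d^0)=0$ and $\varphi(0,0,d^0)=\phi(0,d^0)=0$.
- The set $\mathbb U$ is compact, $0\in\mathbb U$ and $0\in\mathbb X_f$.
- The relaxed state set $\mathcal X$, which may be the whole space, is RPI.

**Assumption 2.**

- There is $h_f:\mathbb X_f\to\mathbb U$ such that, for $q\in\mathbb X_f$, the point $q^+=f(q,h_f(q),d^0)$ lies in $\mathbb X_f$ and $\phi(q^+,d^0)-\phi(q,d^0)\le-\varphi(q,h_f(q),d^0)$.
- There is $\alpha_p\in\mathcal K_\infty$ with $\varphi(x,u,d)\ge\alpha_p(|x|)$ for $d\in\mathbb M$.
- For each $x\in\mathcal X$, problem (1) has a minimizer $v^*$ with $\rho(x,v^*)=0$.

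We also record three conventions that [12] leaves implicit.

**Assumption 3.** We have $\phi\ge0$, $\omega_0>0$, and $|\Delta z^c|+|\Delta v^c|\le s$ for a constant $s$, all $x\in\mathcal X$ and all $c\notin S$.

The first two give the lower bounds on the costs. The third is used in [12, (50)] in the stronger form $s=O(\Delta)$. Some bound on the steps is unavoidable for a statement about $J$, because $J(x)\ge\omega_c\alpha_p(|z_l^0+\Delta z_l^c|)$ at the optimum for $c\notin S$ and $l<N$.

The Lipschitz and sign conditions are needed only at the arguments that occur below. For bounded $\mathcal X$ these form a bounded set, so smooth models and quadratic costs are covered.

Define the penalized nominal costs, and the change in cost from appending an input $u$, by

$$
\begin{aligned}
\ell(z,u)&=\varphi(z,u,d^0)+M_\varphi\operatorname{dist}(z,\mathbb X),\\
F(z)&=\phi(z,d^0)+M_\phi\operatorname{dist}(z,\mathbb X_f),\\
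T(z,u)&=\ell(z,u)+F(f(z,u,d^0))-F(z).
\end{aligned}
$$

The maps $H,P,G,\rho,T$ and $(x,u,d,w)\mapsto G(f(x,u,d),w)$ are finite sums and compositions of Lipschitz maps. Fix a common Lipschitz constant $L>0$, with the distances of the arguments added. It depends only on $N$, the penalty weights and the Lipschitz constants of the data. Since $G(0,0)=0$ and all terms of $G$ are nonnegative,

$$\alpha_p(|x|)\le V(x)\le G(x,0)\le L|x|.\tag{3}$$

### 4.2. Recursive feasibility and basic estimates

At every state, the admissible families form a nonempty compact set on which $\Phi$ is continuous. A minimizer therefore always exists, which settles recursive feasibility. Put

$$\varepsilon=L(\Delta+s).$$

**Lemma 1.** *(Comparison) If $x\in\mathcal X$ and $\mathbf v$ minimizes (2), then*

$$\sum_{c\in\mathbb C}\omega_cG(x,v^c)-p(x,v^0)-\varepsilon\ \le\ J(x)\ \le\ V(x)+\varepsilon.\tag{4}$$

*Proof.* For any admissible family, replace each $d^c$ in (2) by the nominal sequence and each step by zero. This changes each scenario cost by at most $\varepsilon$, so

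$$\Big|\Phi(x,\mathbf v)+p(x,v^0)-\sum_{c\in\mathbb C}\omega_cG(x,v^c)\Big|\le\varepsilon.$$

Evaluating at the minimizer gives the left inequality. Evaluating at the family with $v^c=v^*$ for all $c$ gives the right one, since $p\ge0$. ■

**Lemma 2.** *(Shift) For every $x\in\mathcal X$, $w\in\mathbb U^N$ and $d\in\mathbb D$,*

$$V(f(x,w_0,d))\le G(x,w)-\alpha_p(|x|)+L|d-d^0|+L\rho(x,w).\tag{5}$$

*Proof.* Let $z$ be the nominal trajectory under $w$, and let $q$ be a point of $\mathbb X_f$ nearest to $z_N$. For $w^+=(w_1,\dots,w_{N-1},h_f(q))$, cancelling common terms gives

$$G(z_1,w^+)=G(x,w)-\ell(x,w_0)+T(z_N,h_f(q)).$$

The penalties vanish at $q$ and $q^+$, so Assumption 2 gives $T(q,h_f(q))\le0$. Hence $T(z_N,h_f(q))\le L\rho(x,w)$. Now use $\ell(x,w_0)\ge\alpha_p(|x|)$ and

$$V(f(x,w_0,d))\le G(f(x,w_0,d),w^+)\le G(z_1,w^+)+L|d-d^0|.\qquad■$$

**Lemma 3.** *(Descent implies ISpS) Suppose that, for some $c_1\ge0$ and all $x\in\mathcal X$, $d\in\mathbb D$,*

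$$V(x^+)-V(x)\le-\alpha_p(|x|)+L|d-d^0|+c_1.\tag{6}$$

*Then $\{x\in\mathcal X:V(x)\le\lambda\}$ is RPI for all large $\lambda$. Moreover, the closed loop is ISpS in $\mathcal X$ with $c_d=g(2c_1)$, where $g\in\mathcal K_\infty$ depends only on $\alpha_p$ and $L$.*

*Proof.* Put $a(t)=\alpha_p(t/L)$ and $R(b)=b+a^{-1}(2b)$. Along a trajectory write $V_i=V(x_i)$, and let $b\ge c_1+L\max_{i<k}|d_i-d^0|$. By (3) and (6),

$$V_{i+1}\le V_i-a(V_i)+b,\qquad i<k.$$

If $a(V_i)\le2b$, then $V_{i+1}\le R(b)$. Otherwise $V_{i+1}\le V_i-a(V_i)/2$. So for any $\lambda\ge R(b)$, the bound $V_i\le\lambda$ implies $V_{i+1}\le\lambda$. As $\mathbb D$ is bounded, one $b$ serves for all trajectories, which proves the first claim.

If $V_k>R(b)$, then every earlier $V_i$ exceeds $R(b)$, and the second alternative holds at each step. Since $V_k\ge a(V_k)$ by (3),

$$L|x_0|\ge V_0\ge V_k+\tfrac k2a(V_k)\ge\tfrac{k+1}2a(V_k).$$

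In all cases, therefore, $|x_k|\le\beta(|x_0|,k)+g(b)$, where

$$\beta(t,k)=\alpha_p^{-1}\Big(a^{-1}\Big(\frac{2Lt}{k+1}\Big)\Big),\qquad g=\alpha_p^{-1}\circ R.$$

Take the least permitted $b$ and use $g(c_1+Lt)\le g(2c_1)+g(2Lt)$. ■

### 4.3. ISpS for ideal multistage NMPC and samNMPC

The following is Theorem 3 of [12]. For $S=\mathbb C$ it is also Theorem 2 of that paper.

**Theorem 1.** *(Robust stability) Let Assumptions 1–3 hold, with either value of $\theta$. Then the closed loop is ISpS in $\mathcal X$. Every bounded subset of $\mathcal X$ lies in an RPI set on which $J$ is an ISpS-Lyapunov function. That set can be $\mathcal X$ itself if $\mathcal X$ is bounded, if $\theta=1$, or if $S=\mathbb C$ at every state.*

*Proof.* All terms of (2) are nonnegative, and one of them is $\omega_0\varphi(x,u,d^0)$. Together with (3) and (4), this gives

$$\omega_0\alpha_p(|x|)\le J(x)\le L|x|+\varepsilon.\tag{7}$$

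Let $\delta=\operatorname{diam}\mathbb U$, and let $w$ be $v^*$ with its first entry replaced by the applied input $u$. Then $G(x,w)\le V(x)+L\delta$ and $\rho(x,w)\le L\delta$. Thus (5) gives (6) with $c_1=L(1+L)\delta$, and Lemma 3 proves ISpS.

Since $G(x,v^c)\ge V(x)$, applying (4) at $x$ and at $x^+$ gives

$$J(x^+)-J(x)\le V(x^+)-V(x)+2\varepsilon+p(x,v^0).$$

By (6) and (7), $J$ is therefore an ISpS-Lyapunov function on every RPI subset of $\mathcal X$ on which $p$ is bounded.

If $\theta=1$ or $S=\mathbb C$, then $p=0$. In general $p(x,v^0)\le L(|x|+\delta)$, because $P(0,0)=0$, so any bounded RPI subset will do. Large sublevel sets of $V$ are RPI by Lemma 3. By (3), they are bounded and eventually contain any given bounded subset of $\mathcal X$. ■

### 4.4. Dependence of the offsets on the uncertainty range

The offset just obtained involves $\operatorname{diam}\mathbb U$ and need not be small. Indeed, the proof of (6) applies to any input in $\mathbb U$. A remark after Theorem 3 of [12] adds that the descent offset of samNMPC scales with $\Delta$. To obtain this, we apply the shift inequality to the computed sequences.

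**Theorem 2.** *(Offsets of order $\Delta$) Let Assumptions 1–3 hold with $s\le\kappa\Delta$. Let $\mathbf v$ be the computed minimizer at $x\in\mathcal X$, and suppose that one of the following holds.*

*(a) $p(x,v^*)=0$ and $|v^c-v^*|\le\kappa\Delta$ for all $c\in S$.*

*(b) The computed slacks vanish, that is, $P(x,v^c,d^c)=0$ for all $c\in S$.*

*(c) $\theta=1$, and problem (1) at $x$ still has a minimizer with $\rho=0$ when $M_\phi$ is lowered by some $\mu>0$.*

*Then, for $W=J$ and for $W=V$, and for all $d\in\mathbb D$,*

$$W(x^+)-W(x)\le-\alpha_p(|x|)+L|d-d^0|+K\Delta,\tag{8}$$

*where $K$ depends only on $L$, $\kappa$ and, in case (c), $\mu$.*

*If one of the conditions holds at each $x\in\mathcal X$, with common $\kappa$ and $\mu$, then $J$ is an ISpS-Lyapunov function on $\mathcal X$ with $c_0=L(1+\kappa)\Delta$ and $c_1=K\Delta$. The closed loop is then ISpS with $c_d=g(2K\Delta)$.*

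*Proof.* Every $v^c$ starts with $u$, so the left side of (5) equals $V(x^+)$ for each choice $w=v^c$. Average these inequalities with the weights $\omega_c$ and use the left half of (4). With $\bar\rho=\sum_c\omega_c\rho(x,v^c)$ and $e=p(x,v^0)+L\bar\rho$, this gives

$$V(x^+)\le J(x)-\alpha_p(|x|)+L|d-d^0|+\varepsilon+e.$$

Using $J\le V+\varepsilon$ at $x^+$ or at $x$, we obtain (8) for $J$ or for $V$, with $2\varepsilon+e$ in place of $K\Delta$. Since $\varepsilon\le L(1+\kappa)\Delta$, it remains to bound $e$.

(a) Both $p(x,\cdot)$ and $\rho(x,\cdot)$ are $L$-Lipschitz and vanish at $v^*$. Hence $e\le L(1+L)\kappa\Delta$.

(b) Here $p(x,v^0)=0$. For $c\in S$ we have $\rho(x,v^c,d^c)=0$, so $\rho(x,v^c)\le L\Delta$. The remaining sequences equal $v^0$. Hence $e\le L^2\Delta$.

(c) Let $v'$ minimize $G(x,\cdot)-\mu\rho(x,\cdot)$ with $\rho(x,v')=0$. For every $c$,

$$G(x,v^c)-\mu\rho(x,v^c)\ge G(x,v')\ge V(x).$$

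Averaging and using (4) with $p=0$ gives $\mu\bar\rho\le2\varepsilon$. Hence $e\le2L\varepsilon/\mu$.

The final assertions follow from (7), (8) and Lemma 3. ■

Condition (a) recovers the scaling from the premises used in [12]. Its second half is the estimate [12, (40)]. Its first half follows from the identity, asserted after [12, (37)], that samNMPC has the value $V(x)$ when all parameters are nominal. Indeed, the objective of that problem at the constant family $v^*$ is $V(x)-p(x,v^*)$.

The other two conditions require no continuity of minimizers. Condition (b) is the situation reported for the case studies of [12]. Condition (c) only asks, for $\theta=1$, that the terminal weight be strictly larger than necessary. If the last item of Assumption 2 holds for one weight, then both that item and (c) hold throughout $\mathcal X$ for every larger weight.

## 5. Case study

The following example shows that, for the printed objective ($\theta=0$), Assumptions 1–3 and $s=O(\Delta)$ alone do not make the offset vanish with $\Delta$. Take a scalar system with

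$$N=1,\qquad\mathcal X=\mathbb X=[-1,1],\qquad\mathbb X_f=\{0\},\qquad\mathbb U=[0,1],$$

$$f=(1-u)x,\qquad\varphi=(1+u)x^2,\qquad\phi=0,\qquad M_\phi=2.$$

Use three equally likely scenarios $d\in\{-\Delta/2,0,\Delta/2\}$. Nothing depends on $d$. Hence the sensitivity steps vanish, and no scenario is critical, since [12, Section 3.1] discards insensitive constraints.

The nominal cost $(1+u)x^2+2(1-u)|x|$ is minimized by $u=1$ for every $x\in\mathcal X$, and this input reaches $\mathbb X_f$. Assumptions 1–3 hold with $h_f=0$, $\alpha_p(t)=t^2$ and $s=0$.

For $\theta=0$, however, the samNMPC objective is

$$(1+u)x^2+\tfrac23(1-u)|x|.$$

At $x=1$ its unique minimizer is $u=0$, so the state stays at $1$. Taking $d_k=d^0$ forces $c_d\ge1$ in Definition 1 and $c_1\ge\alpha_3(1)$ in Definition 2 on $\mathcal X$, however small $\Delta$ is. For $\theta=1$, the controller reaches the origin in one step.

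## 6. Conclusion

Under Assumptions 1–3, the robust stability of samNMPC follows from a comparison of objectives and a shift inequality for the nominal cost. The proof needs no constraint qualification, second-order condition or matching of successive scenario trees. It applies to any robust horizon and any rule for selecting critical scenarios. With steps of order $\Delta$, the same two estimates give Lyapunov offsets of order $\Delta$ under each condition of Theorem 2. The example shows that omitting the penalties of the noncritical scenarios can destroy this scaling.

## References

[1] Jiang, Z.-P. and Wang, Y. (2001). Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 37(6), 857–869.

[2] Kerrigan, E.C. and Maciejowski, J.M. (2000). Soft constraints and exact penalty functions in model predictive control. In *UKACC International Conference on Control*.

[3] Kojima, M. (1980). Strongly stable stationary solutions in nonlinear programs. In *Analysis and Computation of Fixed Points*, 93–138. Academic Press.

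[4] Limon, D., Alamo, T., Raimondo, D.M., Muñoz de la Peña, D., Bravo, J.M., Ferramosca, A., and Camacho, E.F. (2009). Input-to-state stability: A unifying framework for robust model predictive control. In *Nonlinear Model Predictive Control*, LNCIS 384, 1–26. Springer.

[5] Lucia, S., Finkler, T., and Engell, S. (2013). Multi-stage nonlinear model predictive control applied to a semi-batch polymerization reactor under uncertainty. *Journal of Process Control*, 23(9), 1306–1319.

[6] Lucia, S., Subramanian, S., Limon, D., and Engell, S. (2020). Stability properties of multi-stage nonlinear model predictive control. *Systems & Control Letters*, 143, 104743.

[7] Maiworm, M., Bäthge, T., and Findeisen, R. (2015). Scenario-based model predictive control: Recursive feasibility and stability. *IFAC-PapersOnLine*, 48(8), 50–56.

[8] Mayne, D.Q., Rawlings, J.B., Rao, C.V., and Scokaert, P.O.M. (2000). Constrained model predictive control: Stability and optimality. *Automatica*, 36(6), 789–814.

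[9] Mdoe, Z., Krishnamoorthy, D., and Jäschke, J. (2023). Stability properties of the adaptive horizon multi-stage MPC. arXiv:2305.19448.

[10] Pannocchia, G., Rawlings, J.B., and Wright, S.J. (2011). Conditions under which suboptimal nonlinear MPC is inherently robust. *Systems & Control Letters*, 60, 747–755.

[11] Raimondo, D.M., Limon, D., Lazar, M., Magni, L., and Camacho, E.F. (2009). Min-max model predictive control of nonlinear systems: A unifying overview on stability. *European Journal of Control*, 15(1), 5–21.

[12] Thombre, M., Yu, Z., Jäschke, J., and Biegler, L.T. (2021). Sensitivity-assisted multistage nonlinear model predictive control: Robustness, stability and computational efficiency. *Computers & Chemical Engineering*, 148, 107269.

[13] Wang, A.A., Margellos, K., and Cannon, M. (2026). Stability certification for approximate nonlinear model predictive control. arXiv:2611.18401.
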